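# EXACT PENALIZATION OF THE ILL-POSED LINEAR COMPLEMENTARITY PROBLEM WITH A GENERAL MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian regularized a possibly unsolvable linear complementarity problem with data $(M,q)$ by minimizing the 1-norm of its natural residual. He proved that penalizing the complementarity product is exact when $M\in Q_0$, and obtained an asymptotic result for other matrices. We show that the same penalty is exact, at a finite parameter value, for every $n\times n$ matrix $M$ and almost every $q$. If $q$ carries Gaussian noise of standard deviation $\sigma$, a parameter of order $n^3\delta^{-5/2}2^{n/2}(1+\|M\|_2)/\sigma$ suffices with probability at least $1-\delta$. This holds for every $p$-norm of the residual. For the 1-norm, an explicit family of problems shows that $2^{n/2}$ is optimal up to a polynomial factor in $n$. For all data and every parameter $\alpha>0$, a penalty solution minimizes the residual to within $(n-1)/(4\alpha)$. An example shows that an exceptional set of vectors $q$ cannot be avoided.

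**Key words.** Ill-posed linear complementarity, exact penalty, natural residual, smoothed analysis

**AMS subject classifications.** 90C33, 90C26, 90C31

## 1. Introduction.

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) [2] asks for $x$ such that
$$0\le x\perp Mx+q\ge0. \tag{1}$$
Errors in the data can leave (1) without a solution. Mangasarian [7] proposed in that case to minimize the natural residual
$$r(x):=\|\min\{x,Mx+q\}\|,$$
where the minimum is taken componentwise. Introduce a correction $y$, and put $u=x+y$ and $v=Mx+y+q$. Requiring $u$ and $v$ to be nonnegative gives the polyhedron
$$T(q):=\{(u,v,y)\mid v-Mu-(I-M)y=q,\ u\ge0,\ v\ge0\}.$$
On this set, with $x=u-y$,
$$\min\{x,Mx+q\}=\min\{u,v\}-y. \tag{2}$$
Minimizing $r$ is therefore equivalent to the *regularized LCP* (RLCP)
$$V(q):=\min\{\|y\|\mid (u,v,y)\in T(q),\ u^Tv=0\}. \tag{3}$$
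Its *penalty problem* (PLCP), with parameter $\alpha>0$, is
$$V_\alpha(q):=\min\{\|y\|+\alpha u^Tv\mid (u,v,y)\in T(q)\}. \tag{4}$$
For the 1-norm these are problems (4) and (6) of [7] in different variables, and the PLCP is a quadratic program. Define the *exactness threshold*
$$\bar\alpha(q):=\inf\{\alpha>0\mid V_\alpha(q)=V(q)\}\in[0,\infty].$$
For $\alpha>\bar\alpha(q)$ the two problems have the same solutions (Lemma 2.1).

The exact penalty theorem of [7, Theorem 2.3] concerns the 1-norm. It gives $\bar\alpha(q)=0$ when $M\in Q_0$, that is, when (1) is solvable whenever its inequalities are consistent. For a general $M$, it describes penalty solutions as affine functions of $1/\alpha$ beyond an unspecified parameter value. An RLCP solution is then extrapolated from two penalty solutions that share a basis.

Our main result (Theorem 3.3) removes the assumption on $M$. For every matrix, $\bar\alpha(q)$ is finite for almost every $q$, so that in the 1-norm a single quadratic program solves the RLCP. Moreover, if $q$ is any fixed vector plus Gaussian noise of covariance $\sigma^2I$, then with probability at least $1-\delta$,
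$$\bar\alpha(q)\le 3\cdot10^4\,\frac{n^3}{\delta^{5/2}}\,\frac{1+\|M\|_2}{\sigma}\,2^{n/2}. \tag{5}$$
No condition number or subdeterminant of $M$ enters this bound. Its exponential factor is the square root of the number of complementary index patterns. For the 1-norm that factor is optimal in the worst case over $M$, up to a polynomial in $n$ (Theorem 4.1). The upper bound also covers the least squares formulation (Corollary 3.4), which lies outside the exact penalty theorem of [7].

Section 2 contains deterministic results. Theorem 2.2 gives estimates that hold for all $\alpha>0$ with constants independent of the data. Theorem 2.3 is an exactness criterion that contains the $Q_0$ result of [7] as a special case.

Exact penalties for complementarity constraints have been studied extensively. Nondifferentiable penalty terms are treated by Luo, Pang, Ralph and Wu [6] and by Mangasarian and Pang [8]. For the product $u^Tv$, global exactness is known under strict complementarity and an error bound [6]. Y. Hu and Liu [5] prove it for multi-affine objectives when the complementary blocks lie in separate polytopes. In (4) the blocks are coupled, the feasible set is unbounded, and strict complementarity can fail. Local exactness and convergence near strongly stationary points are studied in [1, 4, 10], and Scholtes and Stöhr [12] show that the relevant linear independence condition is generic. These last results are the closest antecedents of our almost-everywhere statement, but they give no a priori bound on the global threshold. The noise model is that of smoothed analysis, due to Spielman and Teng [13].

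We use the following notation. The coordinate vectors are $e_i$, and $e$ is their sum. **Throughout, $\|\cdot\|$ is any norm with $\|e_i\|\le1$ for all $i$**, for example a $p$-norm. The Euclidean norm and its induced matrix norm are both written $\|\cdot\|_2$. Inequalities between vectors, including strict ones, are componentwise, and $x_+=\max\{x,0\}$. For an index set $B$, $u_B$ is the corresponding subvector, and $\mathbb R^B$ is identified with a coordinate subspace of $\mathbb R^n$. A *solution* of a minimization problem is a global minimizer. An index $i$ is *violated* at $(u,v,y)$ if $u_iv_i>0$.

## 2. The Penalty Problem.

We first record some basic properties. For the 1-norm, solvability of the RLCP is [7, Theorem 2.1].

LEMMA 2.1. **(Existence and scaling)** *Let $M$ be arbitrary.*

*a) Problems (3) and (4) have solutions. Their solution sets coincide if $\alpha>\bar\alpha(q)$.*

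*b) For $t>0$, $V(tq)=tV(q)$, $V_\alpha(tq)=tV_{t\alpha}(q)$ and $\bar\alpha(tq)=\bar\alpha(q)/t$.*

*c) The functions $V$ and $V_\alpha$ are upper semicontinuous. For fixed $\alpha$, the set of $(q,u,v,y)$ such that $(u,v,y)$ solves (4) is closed.*

*Proof.* a) The vectors $y$ that are feasible in (3) form a nonempty finite union of polyhedra. A norm attains its minimum on such a set.

Take a minimizing sequence $(u^k,v^k,y^k)$ for (4). The vectors $y^k$ and $b^k:=q+(I-M)y^k$ are bounded. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [3]. We may thus replace $(u^k,v^k)$ by a minimizer of $u^Tv$ on $\{v-Mu=b^k,\ u,v\ge0\}$ that has smallest support. After passing to a subsequence, this support is fixed.

The point $(u^k,v^k)$ is stationary for $u^Tv$ on the affine set where $v-Mu=b^k$ and the components outside the support vanish. The stationary points form an affine set on which $u^Tv$ is constant. If that set contained a line, moving along the line would give a minimizer of smaller support. So the stationary point is unique. Stationarity is a homogeneous linear condition on $(b,u,v)$, and hence $(u^k,v^k)$ is a fixed linear function of $b^k$. The sequence is therefore bounded, and any accumulation point solves (4).

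If $\alpha>\bar\alpha(q)$, choose $\beta<\alpha$ with $V_\beta(q)=V(q)$. On $T(q)$ we have $\|y\|+\alpha u^Tv\ge V(q)+(\alpha-\beta)u^Tv$, so the solution sets coincide.

b) Multiply $(u,v,y)$ by $t$.

c) The function $V$ is the infimum over $x$ of continuous functions of $q$. If $(u,v,y)\in T(q)$ and $s=\|h\|_\infty$, then $(u+se,\,v+h+se,\,y+se)\in T(q+h)$. This gives upper semicontinuity of $V_\alpha$. The conditions $(u,v,y)\in T(q)$ and $\|y\|+\alpha u^Tv\le V_\alpha(q)$ therefore define a closed set. $\square$

The complementarity gap is shown in [7, (17)] to be of order $\alpha^{-2}$ for large $\alpha$, with a constant depending on $(M,q)$. In fact an estimate of this order holds for every $\alpha$, with a constant depending only on $n$.

THEOREM 2.2. **(Bounds for all data and all parameters)** *Let $(u,v,y)$ solve (4), and let $x=u-y$. At most $n-1$ indices are violated, and each violated index satisfies*
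$$u_i+v_i\le1/\alpha. \tag{6}$$
*Furthermore,*
$$u^Tv\le\frac{n-1}{4\alpha^2},\qquad V_\alpha(q)\le V(q)\le r(x)\le V_\alpha(q)+\frac{n-1}{4\alpha}. \tag{7}$$
*For the 1-norm and each $n\ge2$, there are data for which both constants in (7) are attained for all large $\alpha$. For these data $\bar\alpha(q)=\infty$.*

*Proof.* Let $i$ be violated. Keep $x$ fixed and decrease $y_i$, $u_i$ and $v_i$ by a small $t>0$. The objective changes by at most $t-\alpha t(u_i+v_i)+\alpha t^2$. This proves (6), and hence $u_iv_i\le1/(4\alpha^2)$.

Suppose all indices are violated. For fixed $y$, the point $x$ is then an unconstrained local minimizer of $(x+y)^T(Mx+y+q)$, so $v+M^Tu=0$. Replacing $x$ by $x+tu$ changes this product by $t^2u^TMu=-t^2u^Tv<0$, a contradiction. The first bound in (7) follows.

For a violated index, $m_i:=\min\{u_i,v_i\}$ satisfies
$$m_i\le\alpha m_i^2+\frac1{4\alpha}\le\alpha u_iv_i+\frac1{4\alpha}.$$
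For the other indices $m_i=0$. By (2), $r(x)\le\|y\|+\sum_i m_i$, which gives the rest of (7).

For the last assertion take
$$M=\begin{bmatrix}I_{n-1}&0\\ e^T&0\end{bmatrix},\qquad q=-e_n.$$
Then $r(x)\ge\sum_{i<n}|x_i|+1-\sum_{i<n}x_i\ge1=r(0)$, so $V(q)=1$. For $\alpha\ge(n-1)/2$, let $x_i=1/(2\alpha)$ for $i<n$, $x_n=0$ and $y=(1-\frac{n-1}{2\alpha})e_n$. This gives a feasible point with $u^Tv=(n-1)/(4\alpha^2)$ and objective value $1-(n-1)/(4\alpha)$. By (7) it solves (4). $\square$

The next criterion uses a quadratic minorant of the value function, a condition familiar from augmented Lagrangian theory [11]. Its proof is a randomized rounding in the spirit of [9].

THEOREM 2.3. **(A criterion for exactness)**

*a) Suppose that for some $\lambda\in\mathbb R^n$ and $\kappa\ge0$,*
$$V(q+h)\ge V(q)+\lambda^Th-\kappa\|h\|_2^2\quad\text{for all }h\in\mathbb R^n. \tag{8}$$
*Then $\bar\alpha(q)\le\kappa\|I+M\|_2^2$.*

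*b) If $M\in Q_0$, then $\bar\alpha\equiv0$. If $M\notin Q_0$, then $\sup_q\bar\alpha(q)=\infty$.*

*c) For the 1-norm and any $M$, there is a finite union $H$ of hyperplanes through the origin, depending only on $M$, such that*
$$\bar\alpha(q)\le\frac{\sqrt n\,\|I+M\|_2^2}{2\operatorname{dist}_2(q,H)}\qquad\text{for }q\notin H.$$

*Proof.* a) Let $(u,v,y)\in T(q)$. For violated $i$, let $\xi_i$ equal $u_i$ with probability $v_i/(u_i+v_i)$, and $-v_i$ otherwise. Put $\xi_i=0$ for the other indices. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_2^2=u^Tv$. The point $(u-\xi,v+\xi,y)$ lies in $T(q+(I+M)\xi)$ and has no violated index. Hence
$$\|y\|\ge\mathbb E\,V(q+(I+M)\xi)\ge V(q)-\kappa\|I+M\|_2^2\,u^Tv.$$

b) Let $M\in Q_0$. As observed in [7], if $(u,v,y)\in T(q)$, then the LCP with data $(M,\,q+(I-M)y)$ is feasible and therefore solvable. So the constraint $u^Tv=0$ does not affect the value of (3). It follows that $V$ is finite and convex, and (8) holds with $\kappa=0$.

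Conversely, if $\bar\alpha$ is bounded, then Lemma 2.1b) forces $\bar\alpha\equiv0$. If $x\ge0$ and $Mx+q\ge0$, then $V(q)\le\alpha x^T(Mx+q)$ for all $\alpha>0$. Thus $V(q)=0$, and $M\in Q_0$.

c) The function $V$ is $\sqrt n$-Lipschitz in the Euclidean norm, and its epigraph is a finite union of polyhedral cones. Its graph therefore lies in finitely many hyperplanes through the origin of $\mathbb R^{n+1}$. Each of these is either vertical or the graph of a linear function. Let $H$ be a nonempty finite union of hyperplanes through the origin that includes the projections of the vertical ones and the sets where two distinct such linear functions agree.

By continuity, $V$ agrees with one linear function $\ell$ on the ball about $q$ of radius $d=\operatorname{dist}_2(q,H)$. Since $V-\ell$ is $2\sqrt n$-Lipschitz,
$$(V-\ell)(q+h)\ge-2\sqrt n\,(\|h\|_2-d)_+\ge-\frac{\sqrt n}{2d}\|h\|_2^2.$$
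Now apply a). $\square$

## 3. Exact Penalty for a General Matrix.

By Lemma 2.1b) it is enough to study $\alpha=1$. We estimate the measure of the set of $q$ for which a penalty solution has a violated index. Solutions with several violated indices can be treated one index pattern at a time. Solutions with exactly one violated index require a comparison between patterns, and this is where the square root in (5) is gained.

A *pattern* is a partition $(B,J,L)$ of $\{1,\dots,n\}$. A point of $T(q)$ has this pattern if
$$u_B>0,\qquad v_B>0,\qquad u_J=0,\qquad v_L=0.$$
By Lemma 2.1c), the pairs consisting of a vector $q$ and a solution with a given pattern form a countable union of compact sets. Their projections are therefore Borel sets. To bound the measure of such a projection, it suffices to give a uniform bound for the projections of compact subsets.

LEMMA 3.1. **(Measure of one pattern)** *Let $\alpha=1$ and $q^0\in\mathbb R^n$, and fix a pattern with $|B|=k\ge1$. The set of $\xi\in\mathbb R^B$ for which the PLCP at $q^0+(I+M)\xi$ has a solution with this pattern has $k$-dimensional measure at most 1.*

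*Proof.* Consider a compact set of pairs $(\xi,X)$, where $X=(u,v,y)$ is such a solution. On this set all components of $u_B$ and $v_B$ are at least some $\rho>0$. Put
$$c=\tfrac12(v_B+u_B),\qquad d=\tfrac12(v_B-u_B),\qquad C(X)=\|y\|+\|c\|_2^2.$$
The function $C$ is convex. Where $u_J=0$ and $v_L=0$, the objective equals $C(X)-\|d\|_2^2$. By (6), $d\in[-\frac12,\frac12]^k$.

Take two pairs $(\xi,X)$ and $(\xi',X')$. Write $\Delta\xi=\xi'-\xi$, $\Delta d=d'-d$ and $\eta=\Delta\xi-\Delta d$. The point
$$X'':=(u'+\Delta\xi,\ v'-\Delta\xi,\ y')$$
satisfies the equality constraint belonging to $\xi$. It has $C(X'')=C(X')$ and $d''=d-\eta$.

Suppose that $\theta\in(0,1]$ and that $X+\theta(X''-X)$ satisfies the sign constraints. Only those with indices in $B$ can fail. Optimality of $X$ and convexity of $C$ give
$$\theta\|\eta\|_2^2\le C(X')-C(X)+2d^T\eta.$$
Exchanging the two pairs and taking a small step gives
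$$0\le C(X)-C(X')-2d'^T\eta.$$
Adding, we obtain
$$\theta\|\eta\|_2^2\le-2\Delta d^T\eta. \tag{9}$$

By compactness, one value $\theta_0>0$ is admissible for all choices of the two pairs. Thus (9) implies $\|\Delta\xi\|_2\le(1+2/\theta_0)\|\Delta d\|_2$. In particular, $\xi$ is a function of $d$.

If $\|\Delta d\|_2\le\rho/(1+2/\theta_0)$, then $\|\Delta\xi\|_2\le\rho$, so $X''$ is feasible and $\theta=1$ is admissible. In that case (9) reads
$$\|\Delta\xi\|_2^2=\|\eta+\Delta d\|_2^2\le\|\Delta d\|_2^2.$$
Divide $[-\frac12,\frac12]^k$ into sufficiently small cubes. Within each cube the map $d\mapsto\xi$ is nonexpansive, so it does not increase Lebesgue measure. The volumes of the cubes sum to 1. $\square$

The case of one violated index reduces to the following statement about convex functions of two variables.

LEMMA 3.2. **(A planar estimate)** *Let $F_1,\dots,F_N:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ be convex, and let $G:\mathbb R^2\to\mathbb R$ satisfy*
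$$G(z)\le F_\tau(z-p)+p_1p_2\quad\text{for all } z,\ \text{all }\tau\ \text{and all }p\ge0. \tag{10}$$
*Let $R\ge K\ge4$, and let $\Sigma$ be an axis-parallel square of side $R$. For each $\tau$, let $W_\tau\subset\Sigma\times(0,1]^2$ be a compact set of pairs $(z,p)$ at which (10) is an equality. Let $E$ be the set of all $z$ that occur in these pairs. Then*
$$\operatorname{area}(E)\le\frac{40R^2}{K}+14NK^3\ln R. \tag{11}$$

*Proof.* We discard the empty sets $W_\tau$. For $(z,p)\in W_\tau$ write $\zeta=z-p$.

*Step 1: consequences of optimality.* The vector $p>0$ minimizes the right side of (10). Since $F_\tau$ is convex, the first-order condition gives
$$F_\tau(w)\ge F_\tau(\zeta)+p_2(w_1-\zeta_1)+p_1(w_2-\zeta_2)\quad\text{for all }w. \tag{12}$$
Hence $F_\tau(\zeta)$ is Lipschitz on $W_\tau$. Let $o^\tau$ be a value of $\zeta$ at which it is least.

For $(z,p)\in W_\tau$, the convex set $D=\{w\mid F_\tau(w)<G(z)\}$ contains both $\zeta$ and $o^\tau$. By (10), $F_\tau\ge G(z')$ on the boundary of any quadrant $\{w\le z'\}$. Since $D$ is connected, we conclude:
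$$\text{if }G(z')\ge G(z)\text{ and }D\text{ meets }\{w\le z'\},\text{ then }D\subset\{w<z'\}. \tag{13}$$
Taking $z'=z$ shows that $D\subset\{w<z\}$, and in particular $o^\tau<z$. For a fixed $\tau$ the sets $D$ are nested. Therefore any two pairs of the same $W_\tau$ satisfy
$$z-p<z'\quad\text{or}\quad z'-p'<z. \tag{14}$$

Consider a compact subset of $W_\tau$ on which $p_2\le t$, and suppose that its points $z$ lie in a rectangle of width $a$ and height $b$. By (14), no two of them satisfy $z'=z+(-s,ts)$ with $s\ge1$. So on each line $z_2+tz_1=\text{const}$, their first coordinates lie in an interval of length 1. The constant ranges over an interval of length $ta+b$. By Fubini's theorem,
$$\text{these points }z\text{ have area at most }ta+b. \tag{15}$$

*Step 2: points far from $o^\tau$ in both coordinates.* Call $z$ *far* if $(z,p)\in W_\tau$ and $z\ge o^\tau+(K,K)$ for some $\tau$ and $p$. Suppose two far points satisfy $z'=z+(-s,s)$ with $1\le s\le K$. If $G(z)\le G(z')$, then $o^\tau\le z'$ and (13) give $\zeta_1<z_1'$. But $\zeta_1\ge z_1-1\ge z_1'$, a contradiction. The case $G(z')\le G(z)$ is the same with the points and the coordinates exchanged.

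On a line $z_1+z_2=\text{const}$, each $z_1$-interval of length $K$ thus contains far points of measure at most 1. At most $2R/K$ such intervals cover the part of the line in $\Sigma$. The constant ranges over an interval of length $2R$. The far points therefore have area at most $4R^2/K$.

Every remaining point comes from a pair with $z_2\le o_2^\tau+K$ or with $z_1\le o_1^\tau+K$. The hypotheses are symmetric in the two coordinates. We treat the pairs in the strip
$$o_2^\tau<z_2\le o_2^\tau+K, \tag{16}$$
and double the resulting estimate.

*Step 3: subdivision of a strip.* Fix $\tau$. By (15), the pairs in (16) with $p_2\le1/R$ contribute area at most $1+K$.

Cover $[1/R,1]$ by the intervals $[t,(1+1/K)t]$, where $t=(1+1/K)^j/R<1$ and $j=0,1,\dots$. Their number is at most $1+(K+1)\ln R\le2K\ln R$. Group the pairs in (16) according to the interval that contains $p_2$, allowing overlaps at the endpoints. In each nonempty group choose a pair $(z^\circ,p^\circ)$ with least $z_1^\circ$.

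By (15), the pairs of the group with $z_1\le z_1^\circ+2K^2/t$ contribute area at most $2K^2+3K\le3K^2$. For this $\tau$, the contributions counted so far total at most
$$1+K+6K^3\ln R\le7K^3\ln R.$$
Call $z$ *remote* if it comes from a pair in some group, for some $\tau$, with $z_1\ge z_1^\circ+2K^2/t$. The remote points form a compact set. It remains to bound their area independently of $N$.

*Step 4: remote points.* Let $(z,p)$ be such a pair. Put $\Delta=\zeta-\zeta^\circ$ and $\mu=\Delta_2/\Delta_1$. Then
$$\Delta_1\ge2K^2/t-1\ge K(K+1)/t\ge2,\qquad|\Delta_2|\le K+1,\qquad|\mu|\le t/K.$$
The point $w=\zeta-(2,2\mu)$ lies on the segment from $\zeta$ to $\zeta^\circ$. Convexity, together with (12) at $\zeta^\circ$, gives
$$F_\tau(w)\le F_\tau(\zeta)-2p_2^\circ-2p_1^\circ\mu.$$
Let $z'=z-(0,h)$ with $0\le h\le t/2$. Since $K\ge4$, the vector $z'-w=(p_1+2,\ p_2-h+2\mu)$ is nonnegative. By (10),
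$$\begin{aligned}G(z')&\le F_\tau(w)+(p_1+2)(p_2-h+2\mu)\\
&\le G(z)+2(p_2-p_2^\circ)-(p_1+2)h+2\mu(p_1+2-p_1^\circ)\\
&\le G(z)-2h+8t/K.\end{aligned}$$
If $z'\in E$, say $(z',p')\in W_{\tau'}$, then (10) also gives
$$G(z)\le F_{\tau'}(z'-p')+p_1'(p_2'+h)\le G(z')+h.$$
The two estimates together imply $h\le8t/K$. Hence $E$ occupies at most the fraction $16/K$ of the vertical segment of length $t/2$ that descends from $z$.

On a given vertical line, take the highest remote point and its segment. Then take the highest remote point at or below the lower end of that segment, and continue. The process stops because $t\ge1/R$. The segments cover the remote points of the line, do not overlap, and have total length at most $R+\frac12$. The remote points therefore have area at most $16R(R+\frac12)/K\le18R^2/K$.

Collecting the estimates,
$$\operatorname{area}(E)\le\frac{4R^2}K+2\Big(7NK^3\ln R+\frac{18R^2}K\Big),$$
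which is (11). $\square$

We can now prove the main result.

THEOREM 3.3. **(Exact penalty for a general matrix)** *Let $M\in\mathbb R^{n\times n}$ and $\bar q\in\mathbb R^n$ be arbitrary, and let $\sigma>0$ and $0<\delta<1$. Let $q$ be Gaussian with mean $\bar q$ and covariance $\sigma^2I$. With probability at least $1-\delta$,*
$$\bar\alpha(q)\le3\cdot10^4\,\frac{n^3}{\delta^{5/2}}\,\frac{1+\|M\|_2}{\sigma}\,2^{n/2}.$$
*In particular, for every $M$ and Lebesgue-almost every $q$, the PLCP (4) and the RLCP (3) have the same solution set for all sufficiently large $\alpha$.*

*Proof.* Set
$$K=\frac{80n}\delta,\qquad R=2^{n/2}K^{5/2},\qquad s=\tfrac12\sqrt n\,(1+\|M\|_2)R,\qquad\alpha=\frac s\sigma.$$
Since $80^{5/2}/2<3\cdot10^4$, it suffices to prove $\mathbb P(\bar\alpha(q)>\alpha)\le\delta$. The vector $\tilde q=\alpha q$ has covariance $s^2I$. If $\bar\alpha(q)>\alpha$, then $V_1(\tilde q)<V(\tilde q)$ by Lemma 2.1b). In that case the PLCP at $\tilde q$ with parameter 1 has a solution with a violated index. All penalty problems in the rest of the proof have parameter 1.

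Let $f$ be the density of $\tilde q$. For $\|h\|_2\le s$, the inequality $\cosh\ge1$ gives
$$\tfrac12\big(f(w+h)+f(w-h)\big)\ge\exp(-\tfrac12)f(w).$$
Let $h$ be a symmetric random vector, independent of $\tilde q$, with $\|h\|_2\le s$. Every Borel set $A$ then satisfies
$$\mathbb P(\tilde q\in A)\le\exp(\tfrac12)\,\mathbb P(\tilde q+h\in A)\le\tfrac53\sup_{q^0}\mathbb P(q^0+h\in A). \tag{17}$$

*Several violated indices.* Fix a pattern with $|B|=k\ge2$. Let $A$ be the set of vectors at which the PLCP has a solution with this pattern. Take $h=(I+M)\xi$, with $\xi$ uniform on $[-R/2,R/2]^B$. Then $\|h\|_2\le s$, and Lemma 3.1 bounds the supremum in (17) by $R^{-k}$. The sum of these bounds over all such patterns is
$$\sum_{k\ge2}\binom nk2^{n-k}R^{-k}\le2^n\sum_{k\ge2}\frac1{k!}\Big(\frac n{2R}\Big)^k\le2^n\Big(\frac n{2R}\Big)^2\le\frac nK. \tag{18}$$

*One violated index.* Fix $i$. Let $A$ be the set of vectors at which the PLCP has a solution whose only violated index is $i$. For $q^0\in\mathbb R^n$ and $z\in\mathbb R^2$ put
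$$q(z)=q^0+z_2e_i-z_1Me_i,\qquad G(z)=V_1(q(z)).$$
Let $\tau=(J,L)$ range over the $N=2^{n-1}$ ordered partitions of the indices other than $i$, and define
$$F_\tau(\zeta)=\inf\{\|y\|\mid(u,v,y)\in T(q(\zeta)),\ u_i=v_i=0,\ u_J=0,\ v_L=0\}.$$
Each $F_\tau$ is nonnegative and convex.

For $p\ge0$, changing $(u_i,v_i)$ from $(0,0)$ to $p$ turns a point of $T(q(z-p))$ into a point of $T(q(z))$, and this change can be reversed. Hence (10) holds. If $q(z)\in A$, then equality holds in (10) for some $\tau$ and for the pair $p=(u_i,v_i)$ of the corresponding solution. By (6), $p\in(0,1]^2$.

Take $h=z_2e_i-z_1Me_i$, with $z$ uniform on $[-R/2,R/2]^2$. Again $\|h\|_2\le s$. Apply Lemma 3.2 to compact subsets of the pairs $(z,p)$ just described. The supremum in (17) is then at most
$$\frac{40}K+\frac{7\cdot2^nK^3\ln R}{R^2}\le\frac{47}K, \tag{19}$$
where we used $\ln R\le n/2+\frac52\ln K\le K$.

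Sum (19) over $i$, add (18), and apply (17). The result is
$$\mathbb P(\bar\alpha(q)>\alpha)\le\frac53\cdot\frac{48n}K=\delta.$$
Letting $\delta\to0$ shows that $\{q\mid\bar\alpha(q)=\infty\}$ has Gaussian measure zero, and hence Lebesgue measure zero. Lemma 2.1a) completes the proof. $\square$

For the Euclidean norm, squaring the norm in the objective again produces a quadratic program.

COROLLARY 3.4. **(The least squares LCP as a quadratic program)** *Use the 2-norm in (3) and (4), and let $M$ be arbitrary. Suppose that $\bar\alpha(q)<\infty$, as holds for almost every $q$. For $\beta>2\|(-q)_+\|_2\,\bar\alpha(q)$, the quadratic program*
$$\min\{y^Ty+\beta u^Tv\mid(u,v,y)\in T(q)\}$$
*has the same solutions as the RLCP.*

*Proof.* Write $V=V(q)$, and note that $V\le r(0)=\|(-q)_+\|_2$. On $T(q)$,
$$y^Ty\ge V^2+2V(\|y\|_2-V)\ge V^2-2V\bar\alpha(q)\,u^Tv.$$
The objective is thus at least $V^2$, with equality exactly at the solutions of (3). $\square$

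## 4. A Matching Lower Bound.

We now show that the exponent $n/2$ is correct for the 1-norm problem of [7]. In the construction, two groups of about $n/2$ variables confine one complementary pair to a fine planar grid. The penalty can exploit a grid point at which both members of the pair are small and positive.

THEOREM 4.1. **(Sharpness of the exponent)** *Use the 1-norm, and let $n\ge10$. There are $M$ and $\bar q$, with $\|M\|_2\le3$ and $\|\bar q\|_\infty\le n^2$, such that a Gaussian vector $q$ with mean $\bar q$ and covariance $I$ satisfies*
$$\bar\alpha(q)\ge\frac{2^{n/2}}{1500\,n^3}$$
*with probability at least $1-4/n$.*

*Proof.* Put
$$m=\Big\lfloor\frac{n-4}2\Big\rfloor,\quad\theta=\frac{1+1/n}2,\quad\gamma=\frac1{64n^2},\quad\varepsilon=\frac{2^{-m}}n,\quad\eta=8n^2\varepsilon.$$
With $c_j=4\theta^j/n$, define
$$S_1(x)=\sum_{j=1}^mc_jx_{4+j},\qquad S_2(x)=\sum_{j=1}^mc_jx_{4+m+j}.$$
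Specify $M$ by the components of $w=Mx+q$:
$$\begin{aligned}w_1&=S_2(x)+q_1,&w_2&=2x_1-2S_1(x)+q_2,\\
w_3&=x_2+q_3,&w_4&=-\gamma(x_1+S_2(x))+q_4,\\
w_j&=-x_j+q_j\quad(j\ge5).\end{aligned}$$
Let $\bar q=(-2n,\,4n,\,-n^2,\,-n^2,\,n^2,\dots,n^2)$. We have $c_j\le\frac12$ and $\sum_jc_j^2<0.1$. The squared entries of the first four rows of $M$ sum to less than 6, and the remaining rows form a matrix of norm 1. Thus $\|M\|_2\le3$.

*The grid.* Define
$$\begin{aligned}\mathcal A&=\{S_1(x)-q_2/2\mid x_j\in\{0,q_j\}\text{ for }j\ge5\},\\
\mathcal B&=\{S_2(x)+q_1\mid x_j\in\{0,q_j\}\text{ for }j\ge5\}.\end{aligned}$$
Each set has at most $2^m$ elements. Condition on $q_5,\dots,q_n$. The standard normal density is below $0.4$, so $\mathcal A\cup\mathcal B$ meets $(-\varepsilon,\varepsilon)$ with probability at most $2^m(1.6+0.8)\varepsilon=2.4/n$. By Chebyshev's inequality, $\|q-\bar q\|_\infty>n$ has probability at most $1/n$. With probability at least $1-4/n$ neither event occurs, and we assume this from now on.

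The weights $\omega_j=c_jq_{4+j}$ lie between $4n\theta^j(1-1/n)$ and $4n\theta^j(1+1/n)$. Hence
$$\omega_j\le8n\theta^{j+1},\qquad\sum_{l>j}\omega_l\ge8n(\theta^{j+1}-\theta^{m+1}),$$
where the second inequality also holds for $j=0$. Since $8n\theta^{m+1}\le\eta\le n$, it follows that
$$\omega_j\le\eta+\sum_{l>j}\omega_l,\qquad\sum_{l=1}^m\omega_l\ge3n.$$
By downward induction on $j$, consecutive subset sums of $\omega_j,\dots,\omega_m$ differ by at most $\eta$. The same holds for the weights of $S_2$. Both $q_2/2$ and $-q_1$ lie in $[0,3n]$. Therefore there are
$$a^*\in\mathcal A\cap[0,\eta],\qquad b^*\in\mathcal B\cap[0,\eta].$$

*A lower bound for $V$.* Let $\nu=-\gamma q_1-q_4$ and
$$\varphi(a,b)=|\min\{a,b\}|+\gamma(a+b).$$
The function $\varphi$ is 2-Lipschitz in the 1-norm, and $\varphi(a,b)\ge\frac12|\min\{a,b\}|$. In particular, $\varphi\ge\varepsilon/2$ on $\mathcal A\times\mathcal B$.

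Fix any $x$, and consider the terms of $r(x)=\sum_i|\min\{x_i,w_i\}|$. The fourth term is at least $-w_4=\nu+\gamma(x_1+w_1)$. The second term equals $|w_2|$ or $|x_2|$. In the latter case the second and third terms sum to at least $|x_2|-w_3\ge-q_3\ge1$. The terms with $j\ge5$ sum to $D:=\sum_{j\ge5}\operatorname{dist}(x_j,\{0,q_j\})$. Thus
$$r(x)\ge\nu+\varphi(x_1,w_1)+\min\{|w_2|,1\}+D.$$
If $|w_2|\ge1$, then $r(x)\ge\nu+1$. Otherwise, round each $x_j$ with $j\ge5$ to the nearer of $0$ and $q_j$. This produces $(a,b)\in\mathcal A\times\mathcal B$ with
$$|x_1-a|+|w_1-b|\le\tfrac12(|w_2|+D),$$
so that $r(x)\ge\nu+\varphi(a,b)$. The two cases together give
$$V(q)\ge\nu+\varepsilon/2. \tag{20}$$

*An upper bound for $V_\alpha$.* Choose $x_j\in\{0,q_j\}$, $j\ge5$, so as to generate $a^*$ and $b^*$. Set $x_1=a^*$, $x_2=-q_3$ and $x_3=x_4=0$. Then $w_1=b^*$, $w_2=w_3=0$ and $w_4<0$. With $y=-w_4e_4$, the point $(x+y,w+y,y)$ lies in $T(q)$, and its complementarity product is $a^*b^*$. Consequently
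$$V_\alpha(q)\le\nu+2\gamma\eta+\alpha\eta^2=\nu+\varepsilon/4+64\alpha n^4\varepsilon^2.$$
By (20), $V_\alpha(q)<V(q)$ whenever $\alpha<2^m/(256n^3)$. The claim follows from $m\ge(n-5)/2$. $\square$

## 5. Conclusion.

The product penalty for the regularized LCP is exact for every matrix and almost every vector $q$. The class $Q_0$ consists precisely of the matrices for which one parameter serves all $q$. For the 1-norm, matrices with $\|M\|_2\le3$, unit Gaussian noise and any fixed confidence level in $(0,1)$, the parameter needed in the worst case is $2^{n/2+O(\log n)}$. These results concern global solutions of a generally nonconvex program, and they do not supply an efficient method for computing one. The best polynomial factor in (5), and the correct growth rate for other norms, remain to be determined.

## REFERENCES

[1] M. Anitescu. On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 15:1203–1236, 2005.

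[2] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[3] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[4] X. M. Hu and D. Ralph. Convergence of a penalty method for mathematical programming with complementarity constraints. *Journal of Optimization Theory and Applications*, 123:365–390, 2004.

[5] Y. Hu and X. Liu. The exactness of the $\ell_1$ penalty function for a class of mathematical programs with generalized complementarity constraints. arXiv:2206.04844, 2022.

[6] Z.-Q. Luo, J.-S. Pang, D. Ralph, and S.-Q. Wu. Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints. *Mathematical Programming*, 75:19–76, 1996.

[7] O. L. Mangasarian. The ill-posed linear complementarity problem. Technical Report 95-15, Computer Sciences Department, University of Wisconsin, Madison, 1995.

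[8] O. L. Mangasarian and J.-S. Pang. Exact penalty functions for mathematical programs with linear complementarity constraints. *Optimization*, 42:1–8, 1997.

[9] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

[10] D. Ralph and S. J. Wright. Some properties of regularization and penalization schemes for MPECs. *Optimization Methods and Software*, 19:527–556, 2004.

[11] R. T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. *SIAM Journal on Control*, 12:268–285, 1974.

[12] S. Scholtes and M. Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Mathematics of Operations Research*, 26:851–863, 2001.

[13] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.
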